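# The Price of Tightness: Smaller Confidence Sequences Can Be Exponentially Worse for Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the regret bound of `OFUGLB` (Lee, Yun and Jun, 2024b) cannot be improved, beyond logarithms, by shrinking its confidence sequence (CS), and that tightness can itself cause the regret. We construct instances on which optimism with *every* valid CS contained in theirs pays the full leading term $d\sqrt{T/\kappa_\star}$, for any generalized linear model. For logistic rewards, we construct instances on which it pays the full transient term $d^2\kappa$, up to logarithms. On the same instances, optimism with a *larger* CS has regret polynomial in $d$ and $\log T$.

The larger CSs are not designed for this purpose. One is the ellipsoidal relaxation of Lee et al., and the other is their likelihood ratio set with its radius multiplied by $1+\varepsilon$. Already for a single linear bandit in the plane, passing from the ellipsoid to the tighter set raises the regret from $O(\log^2T)$ to $\Omega(\sqrt T/\log T)$. As a by-product, we obtain an $\widetilde\Omega(d^2\kappa)$ lower bound for all algorithms when the parameter set is a box.

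## 1 Introduction

An optimistic bandit algorithm has two parts. A *confidence sequence* (CS) maintains sets that contain the unknown parameter $\theta_\star$ at all times with high probability. The learner then plays the arm that looks best under the most favorable parameter in the current set. Regret analyses add up the widths of these sets, so a smaller CS gives a smaller bound. This has motivated a long line of tighter CSs for linear models and generalized linear models (GLMs) (Abbasi-Yadkori et al., 2011; Abeille et al., 2021; Emmenegger et al., 2023; Flynn et al., 2023; Lee et al., 2024a; Clerico et al., 2025).

Lee, Yun and Jun (2024b), henceforth LYJ, gave a likelihood ratio CS for all GLMs. For logistic rewards, the resulting algorithm `OFUGLB` has regret
$$\widetilde O\big(d\sqrt{T/\kappa_\star}+d^2\kappa\big),\tag{1}$$
and an analogous bound holds for other self-concordant GLMs. The inverse slopes $\kappa_\star$ and $\kappa$ can be exponential in the norm bound $S$. LYJ also proposed `OFUGLB-e`, which uses a larger, ellipsoidal set.

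Their experiments contain an anomaly that they leave open: the earlier algorithm `OFULog+` ends with a smaller set than `OFUGLB-e`, yet has larger regret. This raises two questions. How far can (1) be improved by shrinking the CS further? And how much harm can shrinking do?

**Contributions.** Up to logarithms, shrinking cannot improve (1) at all, and the harm can be as large as either term of (1). The CS of LYJ is tight in three ways, and we show that each can be costly.

- *It lies inside the parameter set.* This can turn polylogarithmic regret into $d\sqrt{T/\kappa_\star}$, for every GLM (Theorems 1 and 2).
- *It follows the shape of the likelihood.* On a fixed arm-set with the usual parameter ball, `OFUGLB` can have regret nearly $e^{S/2}$ while `OFUGLB-e` has regret $\mathrm{poly}(S)\log T$ (Theorem 3).
- *It has a small radius.* `OFUGLB` can have regret $\widetilde\Omega(d^2\kappa)$ on a problem where a radius $1+\varepsilon$ times larger gives $\kappa$-free regret at every parameter (Theorem 4).

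Each lower bound holds for every valid CS contained in that of LYJ, so no future tightening can escape it.

## 2 Problem Setting

We use the model of LYJ with unit dispersion. Let $\mathcal B^d(S)$ be the Euclidean ball of radius $S$. In round $t$, the learner sees a compact arm-set $\mathcal X_t\subseteq\mathcal B^d(1)$ and plays $x_t\in\mathcal X_t$. The reward $r_t$ has density $e^{rz-m(z)}$ with respect to a known measure, where $z=\langle x_t,\theta_\star\rangle$ is the *score* of the arm. Its mean is $\mu(z)=m'(z)$.

**Assumption 1.** $\theta_\star$ lies in a known compact convex set $\Theta\subseteq\mathcal B^d(S)$ with nonempty interior.

**Assumption 2.** On $[-S,S]$, the function $m$ is three times differentiable, $\dot\mu>0$ and $|\ddot\mu|\le R_s\dot\mu$.

Gaussian rewards have $R_s=0$ and logistic rewards have $R_s=1$. With $x_{t,\star}$ an optimal arm, define
$$\mathrm{Reg}(T)=\sum_{t\le T}\big(\mu(\langle x_{t,\star},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\big),\qquad \frac1{\kappa_\star}=\frac1T\sum_{t\le T}\dot\mu(\langle x_{t,\star},\theta_\star\rangle).$$
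Let $\kappa$ be the maximum of $1/\dot\mu(\langle x,\theta\rangle)$ over all offered arms $x$ and all $\theta\in\Theta$.

**Optimism.** A CS $\mathcal D$ assigns a compact set $\mathcal D_t$ to each history. The *index* of an arm $x$ is $\max_{\theta\in\mathcal D_t}\langle x,\theta\rangle$. The algorithm $\mathrm{OFU}(\mathcal D)$ plays an arm of largest index, breaking ties arbitrarily. We write $\theta_t$ for a maximizing parameter.

We call $\mathcal D$ *valid* if, when $\mathrm{OFU}(\mathcal D)$ is run on the arm-sets at hand,
$$\mathbb P_\theta[\theta\in\mathcal D_t\text{ for all }t]\ge0.9\quad\text{for every }\theta\in\Theta.$$
A valid CS may be nonconvex, randomized, and tailored to the arm-sets and the horizon.

**The two CSs of LYJ.** Fix $\delta\in(0,1/20]$ and $\lambda\in(0,1]$. Let $\mathcal L_t(\theta)=\sum_{s<t}\big(m(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle\big)$, and let $\hat\theta_t$ be any minimizer over $\Theta$. Put
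$$\mathcal C_t(b)=\{\theta\in\Theta:\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\le b\},\qquad b_t=\log\frac1\delta+d\log\Big(e\vee\frac{2eSL_t}d\Big).$$
Here $L_t$ is a deterministic nondecreasing bound of order $t$ on the Lipschitz constant of $\mathcal L_t$, as in their Table 1. `OFUGLB` is optimism with $\mathcal C_t:=\mathcal C_t(b_t)$.

For logistic rewards $L_t=(1+S/2)(t-1)$, and their Theorem 3.1 states that
$$\mathbb P[\theta_\star\in\mathcal C_t\text{ for all }t]\ge1-\delta\tag{2}$$
under any algorithm. For unbounded rewards the Lipschitz bound may itself fail with probability $\delta$, which still leaves $\mathcal C_t$ valid.

`OFUGLB-e` is optimism with the ellipsoid $\mathcal E_t=\hat\theta_t+K_t$, where
$$K_t=\{\Delta\in\mathbb R^d:\|\Delta\|_{H_t}^2\le\gamma_t\},\quad H_t=\nabla^2\mathcal L_t(\hat\theta_t)+\lambda I,\quad\gamma_t=2(1+SR_s)(4S^2\lambda+b_t).$$
Its bonus is $\omega_t(x)=\max_{\Delta\in K_t}\langle x,\Delta\rangle=\sqrt{\gamma_t}\,\|x\|_{H_t^{-1}}$.

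**Standard facts.** Let $\psi(z,\hat z)=\int_{\hat z}^z(z-s)\dot\mu(s)\,ds$. First-order optimality of $\hat\theta_t$ gives, for $\theta\in\Theta$,
$$\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\ge\sum_{s<t}\psi\big(\langle x_s,\theta\rangle,\langle x_s,\hat\theta_t\rangle\big).\tag{3}$$
Self-concordance gives (Abeille et al., 2021, Lemma 8; LYJ, Appendix D)
$$\psi(z,\hat z)\ge\frac{\dot\mu(\hat z)(z-\hat z)^2}{2+R_s|z-\hat z|}.\tag{4}$$
Hence, for $\theta\in\Theta$,
$$\|\theta-\hat\theta_t\|^2_{H_t}\le2(1+SR_s)\big(\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\big)+4S^2\lambda.\tag{5}$$
In particular, $\mathcal C_t\subseteq\mathcal E_t$ for every history. Since $K_t$ is convex and symmetric, for $\alpha\in[0,1]$,
$$\theta_\star-\hat\theta_t\in\alpha K_t\quad\Longrightarrow\quad\theta_\star+(1-\alpha)K_t\subseteq\mathcal E_t\subseteq\theta_\star+(1+\alpha)K_t.\tag{6}$$
Finally, we use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11): if $\|y_t\|\le1$ and $V_t=\lambda I+\sum_{s<t}y_sy_s^\top$, then
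$$\sum_{t\le T}\min\{1,\|y_t\|^2_{V_t^{-1}}\}\le2d\log\big(1+T/(d\lambda)\big).\tag{7}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The threshold implicit in "large" may depend on all quantities fixed beforehand.

## 3 Tightness Can Cost the Whole Leading Term

Our first separation uses one arm-set and one parameter for all horizons.

> **Theorem 1 (A linear bandit in the plane).** Let the rewards be Gaussian, $\Theta=\mathcal B^2(1)$ and $\theta_\star=(1,0)$. There is a fixed arm-set such that, for all large $T$:
>
> (i) `OFUGLB-e` has $\mathrm{Reg}(T)\lesssim\log^2T$ with probability at least $1-\delta$.
>
> (ii) For every valid CS with $\mathcal D_t\subseteq\mathcal C_t$, $\mathrm{OFU}(\mathcal D)$ has $\mathrm{Reg}(T)\gtrsim\sqrt T/\log T$ with probability at least $0.7$.

If the arm-set may depend on the horizon, we obtain the full leading term of (1), for every GLM and a wider class of CSs.

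> **Theorem 2 (Unified separation).** Fix a GLM, $S>0$ and $d\ge2$, and let $\Theta=\mathcal B^d(S)$. For all large $T$, there are a fixed arm-set and a finite set $\Theta_0\subset\Theta$ such that:
>
> (i) For every $\theta_\star\in\Theta_0$, `OFUGLB-e` has $\mathrm{Reg}(T)\le Cd^4\log^2T$ with probability at least $1-\delta$. The constant $C$ depends only on the GLM and $S$.
>
> (ii) For every valid CS with $\mathcal D_t\subseteq\Theta$, there is $\theta_\star\in\Theta_0$ at which $\mathrm{OFU}(\mathcal D)$ has $\mathrm{Reg}(T)\ge\frac d{230}\sqrt{T/\kappa_\star}$ with probability at least $1/5$.

**Remark 1.** Part (ii) covers `OFUGLB`, `OFULog+` and the CS of Emmenegger et al. (2023). It also covers $\mathcal E_t\cap\Theta$. Thus the loss can come from merely deleting parameters that are known to be impossible.

**Comparisons to Prior Works.** The closest work is that of Lattimore and Szepesvári (2017). They show that optimism can be asymptotically far from optimal because it neglects arms that are suboptimal but informative; see also Russo and Van Roy (2018). We borrow this mechanism. Their comparison is between optimism and a different algorithm. Ours keeps the algorithm fixed and compares two nested CSs, so we must also prove that the looser optimist explores enough.

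Ben Yahmed et al. (2026) study LinUCB with radii too small for validity, and show that it can lock onto a suboptimal vertex. All of our CSs are valid. Abeille et al. (2021) and Kim et al. (2026) prove lower bounds of order $d\sqrt{T/\kappa_\star}$, up to logarithms, on families that are hard for every algorithm. Our families are easy for `OFUGLB-e`.

### 3.1 A Supporting Lemma – The Ellipsoid Has Room to Spare

**Lemma 1.** Let $\Theta=\mathcal B^d(S)$, and let all arms have norm at most $1/2$. There is a $t_0$, independent of the arm-sets, such that with probability at least $1-\delta$,
$$\theta_\star+\tfrac14K_t\subseteq\mathcal E_t\subseteq\theta_\star+\tfrac74K_t\quad\text{for all }t\ge t_0.$$

*Proof.* We use the uniform prior argument of LYJ with smoothness in place of Lipschitzness. Bounds of the resulting form are known (Clerico et al., 2025).

Let $Q$ be uniform on $\mathcal B^d(2S)$. The process $\int e^{\mathcal L_t(\theta_\star)-\mathcal L_t(\theta)}dQ(\theta)$ is a nonnegative martingale with mean one. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

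The ball of radius $S/\sqrt t$ around $\hat\theta_t$ has $Q$-mass $(4t)^{-d/2}$. By Taylor's theorem, the average of $\mathcal L_t$ over this ball is at most $\mathcal L_t(\hat\theta_t)+\frac18S^2\max_{[-S,S]}\dot\mu$, because the linear term averages to zero. Restricting the integral to this ball and applying Jensen's inequality gives
$$\mathcal L_t(\theta_\star)-\mathcal L_t(\hat\theta_t)\le\tfrac d2\log t+O(1).$$
Since $b_t=d\log t+O(1)$, inequality (5) yields $\|\theta_\star-\hat\theta_t\|_{H_t}^2\le\frac9{16}\gamma_t$ for large $t$. Now apply (6) with $\alpha=3/4$. ∎

As $\dot\mu$ is bounded below on $[-S,S]$, (7) also implies the following. Under any algorithm and for large $T$,
$$\sum_{t\le T}\min\{1,\omega_t(x_t)^2\}\le C'd^2\log^2T,\tag{8}$$
where $C'$ depends only on the GLM and $S$.

### 3.2 Proof of Theorem 1 – A Free Experiment That Is Declined

The arms are
$$x^\circ=(\tfrac14,0)\qquad\text{and}\qquad x(s)=(\tfrac14-s^2,\tfrac14+s),\quad0\le s\le\tfrac18.$$
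All have norm below $1/2$. Both $x^\circ$ and $x(0)$ are optimal, and $x(s)$ has regret $s^2$.

**Part (i).** Work on the event of Lemma 1, with $t\ge t_0$. The played arm has index at most $\frac14+\frac74\omega_t(x_t)$. Each $x\in\{x^\circ,x(0)\}$ has index at least $\frac14+\frac14\omega_t(x)$, so $\omega_t(x)\le7\omega_t(x_t)$. These two arms form a basis. Therefore $\|\theta_t-\theta_\star\|\lesssim\omega_t(x_t)$.

If $x_t=x(s)$, then
$$0\le\langle x(s)-x(0),\theta_t\rangle\le-s^2+2s\|\theta_t-\theta_\star\|.$$
The regret of the round is thus $s^2\lesssim\min\{1,\omega_t(x_t)^2\}$. Summing with (8) proves (i).

**Part (ii).** Let $\epsilon^2=C_1\log T/\sqrt T$ for a large absolute constant $C_1$, and let $\theta'=(1-\epsilon,\epsilon)\in\Theta$. Then
$$\langle x(s),\theta'-\theta_\star\rangle=\epsilon(s+s^2),\qquad\langle x(\epsilon/2),\theta'\rangle\ge\tfrac14+\tfrac14\epsilon^2.$$
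Let $\tau$ be the first round with $\theta'\notin\mathcal D_t$. Before $\tau$, the played arm has index at least $\frac14+\frac14\epsilon^2$. It is not $x^\circ$, whose index is at most $\frac14$ because $\mathcal D_t\subseteq\Theta$.

If $t<\tau$ and $\theta_\star\in\mathcal D_t$, then $\theta_t$ and $\theta_\star$ both lie in $\mathcal E_t$, so $2\omega_t(x_t)\ge\epsilon^2/4$. By (8) and the choice of $C_1$, this cannot hold for all $t\le T$. Validity at $\theta_\star$ and at $\theta'$ therefore gives
$$\mathbb P_{\theta_\star}[\tau\le T]\ge0.9,\qquad\mathbb P_{\theta'}[\tau\le T]\le0.1.$$

Put $R=1/(100\epsilon^2)$, and measure regret with respect to $\theta_\star$ under both laws. Stop just before observing the reward of the first round $t$ such that $t=\tau$, $t=T+1$ or $\mathrm{Reg}(t)>R$. A play of $x(s)$ contributes at most $2\epsilon^2s^2$ to the KL divergence. The two stopped processes thus have divergence at most $2\epsilon^2R=1/50$, and total variation distance at most $0.1$.

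The event $\{\tau\le T,\ \mathrm{Reg}(\tau-1)\le R\}$ is determined by the stopped process, so its probability under $\theta_\star$ is at most $0.2$. Hence $\mathbb P_{\theta_\star}[\mathrm{Reg}(T)>R]\ge0.7$. ∎

### 3.3 Proof of Theorem 2 – Decoy Arms

Set
$$n=d-1,\qquad\dot\mu_0=\dot\mu(S/4),\qquad\xi=\frac1{2500d},\qquad\rho=\frac n{8S\sqrt{\dot\mu_0T}}.$$
For large $T$ we have $\rho\le\xi$, and $\dot\mu\in[\dot\mu_0/2,2\dot\mu_0]$ on $[S(\frac14-\rho),S(\frac14+\rho)]$. For $v,w\in\{\pm1\}^n$, define
$$\theta_v=\frac S{\sqrt2}\Big(1,\frac v{\sqrt n}\Big),\qquad x_w=\sqrt2\Big(\frac14,\frac{\rho w}{\sqrt n}\Big),\qquad\text{so that}\quad\langle x_w,\theta_v\rangle=S\Big(\frac14+\rho\frac{\langle v,w\rangle}n\Big).$$
Let $\Theta_0=\{\theta_v\}$. The arm-set consists of all the $x_w$ and the ball $\mathcal B^d(\frac14-\xi)$, whose points we call *decoys*. All arms have norm at most $1/2$. Under $\theta_v$, the unique optimal arm is $x_v$, with score $S(\frac14+\rho)$.

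**Part (i).** Work on the event of Lemma 1. We claim that $x_t=x_v$ whenever $t\ge t_0$ and $\omega_t(x_t)\le S\xi/2$.

In such a round, the index $M$ of $x_t$ satisfies
$$S(\tfrac14+\rho)\le M\le\langle x_t,\theta_v\rangle+\tfrac78S\xi\le S(\tfrac14+2\xi).$$
So the score of $x_t$ exceeds $S(\frac14-\xi)$, and $x_t$ is not a decoy.

The best decoy has index $(\frac14-\xi)\max_{\theta\in\mathcal E_t}\|\theta\|$, which is at most $M$. For $\Delta\in K_t$, both points $\theta_v\pm\Delta/4$ lie in $\mathcal E_t$. Averaging their squared norms gives
$$S^2+\frac{\|\Delta\|^2}{16}\le S^2\Big(\frac{1+8\xi}{1-4\xi}\Big)^2\le S^2(1+25\xi).$$
Hence $\|\Delta\|\le0.4S/\sqrt d$, and $\|\theta_t-\theta_v\|\le0.7S/\sqrt d<S/\sqrt{2n}$. The last $n$ coordinates of $\theta_t$ thus have the signs of $v$, which forces $x_t=x_v$.

By (8), there are $t_0+O(d^4\log^2T)$ other rounds. Each has bounded regret.

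**Part (ii).** Since $\mathcal D_t\subseteq\Theta$, a decoy has index at most $S(\frac14-\xi)$. So no decoy is played while $\theta_\star\in\mathcal D_t$. Modify the algorithm so that, from the first time it would play a decoy, it plays one fixed $x_w$. The two algorithms agree with probability at least $0.9$.

We apply Assouad's method to the modified algorithm. If $v$ and $v'$ differ in one coordinate, the laws of the transcript have KL divergence at most $T\dot\mu_0(2S\rho/n)^2=1/16$. Their total variation distance is then below $0.18$.

Let $v$ be uniform. Let $F$ be the fraction of pairs $(t,i)\in[T]\times[n]$ for which the $i$th sign of the arm played in round $t$ differs from $v_i$. Then $\mathbb EF\ge0.41$, so $\mathbb P[F\ge0.1]\ge0.34$. When $F\ge0.1$,
$$\mathrm{Reg}(T)\ge\frac{\dot\mu_0}2\cdot2S\rho TF\ge\frac n{80}\sqrt{\dot\mu_0T}\ge\frac d{230}\sqrt{T/\kappa_\star}.$$
For the original algorithm, this bound holds with probability at least $0.24$ on average over $v$, and hence for some $v$. ∎

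### 3.4 Intuitions Behind the Proofs

An optimist drops an arm once it has a good enough *upper* bound on its score. A tight CS can obtain that bound for free, here from the constraint $\|\theta\|\le S$. The ellipsoid must obtain it by sampling. Being symmetric, it then acquires a *lower* bound as well, and the two-sided information settles the comparison between the remaining arms. An analysis that only adds up widths cannot detect this effect, since it applies equally to every valid subset of a CS.

## 4 Tightness Can Cost the Whole Transient Term

From now on the rewards are logistic. We first separate the two algorithms of LYJ exponentially. The lower bound survives any fixed polynomial inflation of the radius.

> **Theorem 3 (Likelihood sets versus ellipsoids).** Fix $\varepsilon\in(0,1/8]$ and an integer $p\ge2$. Let $d$ be large and even, $S=(p+2)\varepsilon^{-1}\sqrt{2d}\log d$, and $\Theta=\mathcal B^d(S)$. There are a fixed finite arm-set and a finite set $\Theta_0\subset\Theta$ such that:
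>
> (i) For every $\theta_\star\in\Theta_0$, with probability at least $1-\delta$, `OFUGLB-e` has $\mathrm{Reg}(T)\le S^{C}\log T$ for all $T\ge2$. Here $C$ depends only on $p$ and $\varepsilon$.
>
> (ii) Let $\mathcal D$ be valid, with $\mathcal D_t\subseteq\mathcal C_t(d^p)$ for $t\le e^S$. For some $\theta_\star\in\Theta_0$, with probability at least $3/4$, $\mathrm{OFU}(\mathcal D)$ has
> $$\mathrm{Reg}(T)\ge\tfrac1{100}\min\{T,\ e^{(1/2-2\varepsilon)S}\}\quad\text{for all }T.$$

Part (ii) covers `OFUGLB`, because $b_t\le d^2$ for $t\le e^S$. In the next result, the competing sets of the form $\mathcal C_t(b)$ differ only in radius.

> **Theorem 4 (A factor $1+\varepsilon$ in the radius).** Fix $\varepsilon\in(0,1]$. Let $u$ be a large integer and $k\ge u^6$ an integer. Set $d=2ku+1$ and $S=4\sqrt d$. There are a box $\Theta$, a finite set $\Theta_0\subset\Theta$ and a deterministic sequence of finite arm-sets, with $\kappa\asymp e^u$, such that for $4d^3\le T\le\exp(d^{1/3})$:
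>
> (i) Suppose $(1+\varepsilon)b_t\le b_t'\le20b_t$ for $t>d^3$. For *every* $\theta_\star\in\Theta$, with probability at least $1-2\delta$, optimism with $\mathcal C_t(b'_t)$ has $\mathrm{Reg}(T)\lesssim d\sqrt T\log T$. If $\theta_\star\in\Theta_0$, then on the same event $\mathrm{Reg}(T)\lesssim d^3\log^2T$.
>
> (ii) Let $\mathcal D$ be valid, with $\mathcal D_t\subseteq\mathcal C_t$. For some $\theta_\star\in\Theta_0$, with probability at least $3/4$, $\mathrm{OFU}(\mathcal D)$ has
> $$\mathrm{Reg}(T)\gtrsim\min\{T,\ d^2\kappa/\log^5\kappa\}.$$

### 4.1 Proof Sketches of Theorems 3 and 4

Both instances contain many *needles*, almost all of which have exponentially small mean. Both also contain decoys, whose rewards reveal where to look.

In Theorem 3, the decoys have polynomially small means. A likelihood set rejects each decoy after a run of zeros that is too short to reveal anything else. The ellipsoid keeps sampling until it has collected Fisher information, and it never plays a wrong needle.

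In Theorem 4, an initial phase provides just enough data to reject each decoy at radius $b_t$. At radius $(1+\varepsilon)b_t$, the spare $\varepsilon b_t$ is available to each decoy separately, so each is played $\Omega(\varepsilon b_t)$ times. Together, these samples determine the score of every needle up to a constant.

The full proofs are in Appendices B and C.

### 4.2 Instantiations and Discussions

Table 1 collects the four separations.

**Table 1.** Regret on the hard parameters, omitting constants.

| Theorem | Rewards | $\Theta$ | Arm-set | Looser CS | Its regret | Every valid $\mathcal D_t\subseteq\mathcal C_t$ |
|---|---|---|---|---|---|---|
| 1 | Gaussian | disk | f\ixed | $\mathcal E_t$ | $\log^2T$ | $\sqrt T/\log T$ |
| 2 | any GLM | ball | fixed | $\mathcal E_t$ | $d^4\log^2T$ | $d\sqrt{T/\kappa_\star}$ |
| 3 | logistic | ball | fixed | $\mathcal E_t$ | $S^C\log T$ | $T\wedge e^{(1/2-2\varepsilon)S}$ |
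| 4 | logistic | box | changing | $\mathcal C_t((1+\varepsilon)b_t)$ | $d^3\log^2T$ | $T\wedge d^2\kappa/\log^5\kappa$ |

**Optimality.** `OFUGLB` belongs to the class in the last column. By Theorem 4.1 of LYJ, the lower bounds in Theorems 1, 2 and 4 are therefore best possible up to logarithms.

**`OFUGLB` Versus Its Predecessor.** `OFULog+` (Lee et al., 2024a) uses the radius
$$b'_t=10d\log\Big(\frac{St}{4d}+e\Big)+2(e-2+S)\log\frac1\delta.$$
This satisfies the hypothesis of Theorem 4(i). Taking $k=u^6$ gives a problem on which `OFULog+` has regret polylogarithmic in $\kappa$ at horizon $T=\lceil d^2\kappa\rceil$, while `OFUGLB` has regret $\widetilde\Omega(d^2\kappa)$.

**A Lower Bound for All Algorithms.** Removing the decoys from Theorem 4 gives the following consequence of Lemma 2 in Appendix C.

**Corollary 1.** With $d$, $\Theta$ and $\kappa$ as in Theorem 4, there is a fixed arm-set on which every algorithm has worst-case expected regret $\gtrsim\min\{T,d^2\kappa/\log^5\kappa\}$.

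So the transient term of (1) is optimal up to logarithms under the assumptions of LYJ, which allow any convex body $\Theta$. Kim et al. (2026) list the optimal scaling of this term as open. They take $\Theta$ to be a ball, a case that Corollary 1 does not settle.

## 5 Conclusion

The regret of optimism is not monotone in the CS. Imposing the norm constraint, following the likelihood, and reducing the radius can each remove exploration on which good performance depends. The loss can match either term of the bound of LYJ, and no further tightening repairs it. Our instances are constructed: they do not show that looser sets are better in general, nor that the same mechanism caused the anomaly in the experiments of LYJ. We leave open whether Theorem 4 holds for a fixed arm-set.

## A Additional Related Works

Needles built from nearly orthogonal vectors were used by Dong et al. (2019) to force long periods of linear regret, and by Bakhtiari et al. (2025) to bound the eluder dimension from below. The needles in Theorem 3 are of this kind. Lemma 2 bounds the length of the initial search through mutual information, as Rajaraman et al. (2024) do for ridge bandits with Gaussian noise.

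The hypercube argument in Theorem 2(ii) is standard (Lattimore and Szepesvári, 2020, Chapter 24). Theorem 1(i) uses the idea that exploration is free when the optimal arms span the space (Hao et al., 2020).

## B Proof of Theorem 3 – Likelihood Sets Versus Ellipsoids

### B.1 Construction

Put
$$u=(p+2)\log d,\qquad\bar u=2u/\varepsilon,\qquad G=(\tfrac12-2\varepsilon)S.$$
Then $S=\sqrt{2d}\,u/\varepsilon$, and $G>\bar u$ for large $d$.

Choose a set $\mathcal V$ of $\lceil e^G\rceil$ vectors of the form $(y,-y)$, with $y\in\{\pm1\}^{d/2}$, whose pairwise inner products are at most $\varepsilon d$. A greedy choice succeeds: by Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-\varepsilon^2d/4}$ of the candidates, and $G=o(d)$.

With $\mathbf 1$ the all-ones vector, define for $v,w\in\mathcal V$
$$\theta_v=\frac u\varepsilon\big((1-\varepsilon)v-\mathbf 1\big),\qquad x_w=\frac{1-\varepsilon}{\sqrt{2d}}\big(w+(1-\varepsilon)\mathbf 1\big).$$
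Let $\Theta_0=\{\theta_v\}$. The arms are the needles $x_w$ and the decoys $e_1,\dots,e_d$.

Every vector in $\mathcal V$ is orthogonal to $\mathbf 1$. Hence $\|\theta_v\|\le S$, $\|x_w\|\le1-\varepsilon$, $\|x_w\|_\infty\le\sqrt{2/d}$, and
$$\langle x_w,\theta_v\rangle=-(1-\varepsilon)^2\,\frac S2\Big(1-\frac{\langle v,w\rangle}d\Big).$$
Under $\theta_v$, the needle $x_v$ has score $0$, all other needles have score at most $-G$, and the decoys have scores in $[-\bar u,-u]$.

### B.2 Proof of Part (i)

We need two bounds for the logistic link:
$$\psi(z,\hat z)\ge\frac{\dot\mu(\hat z)(z-\hat z)^2}{2+2|z|},\qquad\text{and}\qquad\psi(z,\hat z)\ge\frac{\dot\mu(z)}{2e}\ \text{ if }|z-\hat z|\ge1.\tag{9}$$
For the first, if $|\hat z|\ge|z|$, then $\dot\mu\ge\dot\mu(\hat z)$ between $\hat z$ and $z$. Otherwise $|z-\hat z|\le2|z|$, and (4) applies. For the second, restrict the integral defining $\psi$ to $|s-z|\le1$, where $\dot\mu(s)\ge\dot\mu(z)/e$.

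Let $\theta_\star=\theta_v$, and work on the event in (2).

**No wrong needle is played.** Suppose inductively that only decoys and $x_v$ were played before round $t$. Their true scores lie in $[-\bar u,0]$, so (3) and (9) give
$$\|\theta_\star-\hat\theta_t\|^2_{H_t}\le(2+2\bar u)b_t+4S^2\lambda\le\alpha^2\gamma_t,\qquad\alpha^2:=\frac{1+\bar u}{1+S}.$$
Thus (6) applies, and $\alpha\to0$ as $d\to\infty$.

The matrix $H_t$ has the form $\mathrm{diag}(h_1,\dots,h_d)+h_0x_vx_v^\top$, with $h_0\ge0$ and $h_j\ge\lambda$ for $j\ge1$. By the Sherman–Morrison formula,
$$\omega_t(e_j)^2=\frac{\gamma_t(1-q_j)}{h_j},\qquad q_j=\frac{h_0x_{v,j}^2/h_j}{1+h_0\sum_ix_{v,i}^2/h_i}.$$
The $q_j$ sum to at most one, so $Q=\{j:q_j>\varepsilon\}$ has at most $1/\varepsilon$ elements.

Put $\bar\omega=\max_j\omega_t(e_j)$. For $j\notin Q$ we have $h_j\ge(1-\varepsilon)\gamma_t/\bar\omega^2$. Every $\Delta\in K_t$ satisfies $\sum_jh_j\Delta_j^2\le\gamma_t$, and therefore
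$$\sum_{j\notin Q}\Delta_j^2\le\frac{\bar\omega^2}{1-\varepsilon}.$$
Also, $|\Delta_j|\le\bar\omega$ for all $j$. For large $d$, every needle thus has
$$\omega_t(x_w)\le\Big(\sqrt{1-\varepsilon}+\varepsilon^{-1}\sqrt{2/d}\Big)\bar\omega\le\frac{1-\alpha}{1+\alpha}\,\bar\omega.$$
By (6), a wrong needle has index at most $-G+(1-\alpha)\bar\omega$, while some decoy has index at least $-\bar u+(1-\alpha)\bar\omega$. This completes the induction.

**Decoys are played rarely.** Suppose that $e_j$ is played in round $t$ after $n_j$ earlier plays. Its index is at least the optimal score $0$, so $(1+\alpha)\omega_t(e_j)\ge u$. In particular $\omega_t(e_j)\ge1$, which gives $n_j\dot\mu(\hat\theta_{t,j})\le h_j\le\gamma_t$.

If $|\hat\theta_{t,j}-\theta_{\star,j}|\le1$, it follows that $n_j\le e\gamma_t/\dot\mu(\bar u)$. Otherwise, (3) and (9) give $n_j\le2eb_t/\dot\mu(\bar u)\le e\gamma_t/\dot\mu(\bar u)$. Since $1/\dot\mu(\bar u)\le4e^{\bar u}$,
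$$\mathrm{Reg}(T)\le12\,d\,e^{\bar u}\gamma_T.$$
Finally, $e^{\bar u}=d^{2(p+2)/\varepsilon}$ and $d\le S^2$, so the right side is at most $S^C\log T$. ∎

### B.3 Proof of Part (ii)

Let $T_1=\lfloor e^G/20\rfloor$, and let $v$ be uniform on $\mathcal V$. Condition on the internal randomness of the algorithm. List the arms it would play in rounds $1,\dots,T_1$ if every reward were zero. This list does not depend on $v$, so it contains $x_v$ with probability at most $1/20$. Suppose it does not.

Let $\tau$ be the first position at which some decoy appears for the $(2d^p+1)$th time, with $\tau=T_1+1$ if there is none. The scores $z_t$ of the listed arms satisfy
$$\sum_{t<\tau}e^{z_t}\le2d^{p+1}e^{-u}+T_1e^{-G}\le0.1.$$
So, except with probability $0.1$, all rewards before $\tau$ are zero and the real run follows the list.

Suppose that this happens and that $\tau\le T_1$. Let $e_j$ be the decoy played in round $\tau$. We have $\mathcal L_\tau(\hat\theta_\tau)\le\mathcal L_\tau(\theta_v)\le0.1$. Any $\theta$ with $\langle e_j,\theta\rangle\ge0$ has
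$$\mathcal L_\tau(\theta)\ge2d^p\log2>d^p+0.1,$$
so it lies outside $\mathcal D_\tau$. The played arm therefore has negative index, which is possible only if $\theta_v\notin\mathcal D_\tau$. By validity, this has probability at most $0.1$.

With probability at least $1-0.05-0.1-0.1=3/4$, all of the first $T_1$ arms thus have score at most $-u$. Each has regret at least $1/3$. The same probability bound holds for some fixed $v$, and $T_1/3\ge e^G/100$. ∎

## C Proof of Theorem 4 – A Factor $1+\varepsilon$ in the Radius

### C.1 Construction

Let $J=[k]\times[u]$ and $\eta=\varepsilon/30$. Parameters have coordinates
$$(o,a,y)\in[u,u+1]\times[0,1]^J\times[0,1]^J.$$
We describe the arms by their scores.

| Arm | Score |
|---|---|
| probe $j\in J$ | $a_j$ |
| decoy $j\in J$ | $a_j+\eta y_j$ |
| reference | $(1-2\eta)\,o/u$ |
| needle $w\in[u]^k$ | $-o+\frac uk\sum_{i\le k}y_{(i,w_i)}$ |

These linear forms have norm at most $2$. Halving the arms and doubling the parameters leaves all scores unchanged, and meets Assumption 1 with $S=4\sqrt d$. Needle scores range over $[-u-1,0]$, and all other scores lie in $[0,2]$. Hence $\kappa=1/\dot\mu(u+1)\asymp e^u$.

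Let $\phi(s)=m(s)-m(0)-s/2=\log\cosh(s/2)$. Then $\phi(1)\in(0.12,0.13)$, and $0\le\phi'\le2\phi(1)$ on $[0,1]$. Define
$$b=b_{d^3+1}\asymp d\log d,\qquad n=\Big\lceil\frac{(1+\varepsilon/2)b}{\phi(1)}\Big\rceil\le13b,\qquad\ell=\lfloor\varepsilon b/4\rfloor.$$
The arm-sets come in three phases.

1. In rounds $1,\dots,d^3$ they are singletons. Each probe is offered $n$ times, and the zero vector fills the remaining rounds.
2. For each $j\in J$, the pair consisting of decoy $j$ and the reference arm is offered $\ell$ times.
3. From then on, the arm-set consists of all needles.

Phase 2 lasts at most $db\le d^3$ rounds. Throughout it,
$$b\le b_t=b+d\log\frac{t-1}{d^3}\le(1+1/d)\,b.$$

The set $\Theta_0$ has one parameter for each $v\in[u]^k$, given by $o=u$, $a=0$ and $y_{(i,h)}=\mathbb 1[h=v_i]$. Under this parameter, needle $w$ has score $-u+\frac ukA(w,v)$, where $A(w,v)=|\{i:w_i=v_i\}|$. The best needle has score $0$.

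Let $\bar r_j$ be the average reward of probe $j$. Let $\mathcal G$ be the event that every $\bar r_j$ is within $\varepsilon/200$ of its mean. By Hoeffding's inequality, $\mathbb P[\mathcal G]\ge1-\delta$ for large $u$. Up to an additive constant, probe $j$ contributes $f_j(a_j)$ to the loss, where
$$f_j(s)=n\phi(s)-n(\bar r_j-\tfrac12)s.$$
Note that $n\varepsilon/200\le0.065\,\varepsilon b$.

### C.2 Proof of Part (i)

Fix any $\theta_\star\in\Theta$. Work on $\mathcal G$ and on the event in (2).

**Every offered decoy is played.** Each probe has mean at least $1/2$. So for all $s\in[0,1]$,
$$f_j(1)-f_j(s)\le n\phi(1)+0.065\,\varepsilon b.$$
In a round that offers decoy $j$, take $\hat\theta_t$ and reset its coordinate $a_j$ to $1$. The logistic loss is $1$-Lipschitz in the score, so the earlier plays of decoy $j$ add at most $\ell$ to the loss. The total increase is at most
$$(1+\varepsilon/2)b+1+0.065\,\varepsilon b+\varepsilon b/4\le(1+\varepsilon)b\le b'_t.$$
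The decoy thus has index at least $1$. The reference arm has index at most $(1-2\eta)(1+1/u)<1$.

**All needle scores are localized.** Let $t\le T$ be in Phase 3, and let $\theta\in\mathcal C_t(b'_t)$. Write $\Delta a$ and $\Delta y$ for the coordinate differences between $\theta$ and $\hat\theta_t$. Since $\dot\mu\ge0.1$ on $[0,2]$, (3) gives
$$n\|\Delta a\|^2+\ell\|\Delta a+\eta\Delta y\|^2\le400\,b_T.$$
As $n\ge\ell$ and $b_T\lesssim d\log T$, we obtain $\|\Delta y\|^2\lesssim\varepsilon^{-3}\log T$. Moreover, $\log T\le d^{1/3}\le k/u^3$. For large $u$, every needle $x$ therefore satisfies
$$|\langle x,\theta-\hat\theta_t\rangle|\le1+\frac u{\sqrt k}\|\Delta y\|\le2.\tag{10}$$
This holds in particular for $\theta=\theta_\star$ and $\theta=\theta_t$.

**Summing the regret.** Let $\sigma_s=\dot\mu(\langle x_s,\theta_\star\rangle)$ and $W_t=I+\sum_s\sigma_sx_sx_s^\top$, where the sum is over the rounds of Phase 3 before $t$. By (10), the scores of $x_s$ under $\theta_t$ and $\hat\theta_t$ are within $4$ of its true score. On that range, $\dot\mu$ is within a factor $e^4$ of $\sigma_s$.

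Apply (3) to $\theta_t$ and to $\theta_\star$, and use $S^2\lesssim b_T$. This gives $\|\theta_t-\theta_\star\|^2_{W_t}\lesssim b_T$. By optimism, the regret $g_t$ of round $t$ satisfies
$$g_t\le e^4\sigma_t\langle x_t,\theta_t-\theta_\star\rangle,\qquad\text{so}\qquad g_t^2\lesssim b_T\|\sqrt{\sigma_t}\,x_t\|^2_{W_t^{-1}}.$$
The last norm is at most one, so (7) yields $\sum g_t^2\lesssim d^2\log^2T$ over Phase 3.

By Cauchy–Schwarz, $\sum g_t\lesssim d\sqrt T\log T$. If $\theta_\star\in\Theta_0$, every nonzero $g_t$ is at least $\mu(0)-\mu(-u/k)\ge1/d$, so also $\sum g_t\lesssim d^3\log^2T$. Phase 1 has no regret. Phase 2 contributes at most $db\lesssim d^2\log T$, which both bounds absorb. ∎

### C.3 Proof of Part (ii) and Corollary 1

**Lemma 2.** Let $v$ be uniform on $[u]^k$, and let $N\le k^2e^u/(300u^3)$. Consider any algorithm that starts with no information about $v$ and plays needles $w_1,\dots,w_N$. With probability at least $0.9$, its regret is at least $N/3$.

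*Proof.* Call round $t$ a *hit* if $A(w_t,v)>2k/u$. A round that is not a hit has score at most $2-u$, and hence regret at least $1/3$. It suffices to show that a hit occurs with probability at most $0.1$.

Consider the capped model in which needle $w$ has score $-u+\min\{\frac ukA(w,v),2\}$. It can be coupled with the real model up to and including the choice of the first hit. The probability of a hit is therefore the same in both models.

Let $Y$ be the transcript in the capped model. Changing one coordinate of $v$ moves each score by at most $u/k$, within a range where $\dot\mu\le e^{2-u}$. The two laws of $Y$ then have KL divergence at most $\frac N2e^{2-u}(u/k)^2$. The coordinates of $v$ are independent, so the chain rule and the convexity of KL give
$$I(v;Y)\le\sum_{i\le k}I(v_i;Y\mid v_{-i})\le\frac{Ne^{2-u}u^2}{2k}\le\frac k{80u}.$$

If $v$ were independent of $Y$, each $A(w_t,v)$ would be binomial with mean $k/u$. By the Chernoff bound, a hit would then occur with probability at most $Ne^{-k/(3u)}\le e^{-k/(6u)}$. Applying the data processing inequality to the indicator of a hit gives
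$$\mathbb P[\text{hit}]\le\frac{I(v;Y)+\log2}{k/(6u)}\le0.1.\qquad∎$$

Since $k^2e^u/u^3\asymp d^2\kappa/\log^5\kappa$, Lemma 2 proves Corollary 1, with the needles as the arm-set.

**The tight optimist plays no decoy.** Let $\theta_\star\in\Theta_0$. Suppose that $\mathcal G$ holds and that $\theta_\star\in\mathcal D_t$ for all $t$. Consider a round of Phase 2 that offers decoy $j$, and assume inductively that no decoy has been played.

The loss then depends on $a_j$ only through $f_j$. Resetting $a_j$ to $0$ keeps a parameter in the box, so every parameter in $\mathcal C_t$ has
$$f_j(a_j)-f_j(0)\le b_t\le(1+1/d)\,b.$$
On the other hand, $a_j\ge1-3\eta$ implies $\phi(a_j)\ge(1-\varepsilon/5)\phi(1)$, and hence
$$f_j(a_j)-f_j(0)\ge\big((1+\varepsilon/2)(1-\varepsilon/5)-0.065\,\varepsilon\big)b\ge(1+0.13\,\varepsilon)\,b.$$
For large $u$ these two bounds are incompatible. So $a_j<1-3\eta$ throughout $\mathcal D_t$, and the decoy has index below $1-2\eta$. That number is the true score of the reference arm, so the reference arm is played. This completes the induction.

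**Wrapping up.** Modify the algorithm so that, from the first time it would play a decoy, it plays the reference arm in Phase 2 and a fixed needle in Phase 3. The two algorithms agree with probability at least $0.9-\delta$.

What the modified algorithm observes in Phases 1 and 2 is independent of $v$. Phase 3 has at least $T/2$ rounds. Apply Lemma 2 with
$$N=\big\lfloor\min\{T/2,\ k^2e^u/(300u^3)\}\big\rfloor.$$
The original algorithm has regret at least $N/3$ with probability at least $0.8-\delta\ge3/4$, on average over $v$ and hence for some $v$. ∎
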